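# When Is the Optimal Dependence Lag the True Delay?

Claude

*Autonomous unpublished manuscript*

## Abstract

The lag at which two time series are most dependent is commonly read as the delay between them. We ask whether this reading is correct when one series is an unknown noisy function of the other at a single lag. For scalar Gaussian inputs, distance correlation always peaks at the true delay, while the Hilbert-Schmidt independence criterion with a Gaussian kernel can peak arbitrarily far from it. In higher dimensions distance correlation also fails, and we compute the exact worst case for both measures. Our main result concerns all measures that characterize independence and have an unbiased estimator of some finite order. In dimension two or more, such a measure can be correct for all Gaussian inputs if and only if its estimator may grow faster than every polynomial. Every measure of polynomial growth can rank the true delay last. We also determine all kernels that are correct for every standardized multivariate Gaussian input, and use one of them to estimate the delay consistently.

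## 1 Introduction

After two time series are found to be related, the next question is usually how long one takes to respond to the other. The classical estimate is the peak of the cross-correlation. For scalar Gaussian inputs it is justified by Bussgang (1952): after a memoryless nonlinearity, the cross-correlation is proportional to the shifted autocorrelation of the input. However, the constant of proportionality can be zero.

Distance correlation (DCorr; Székely et al., 2007) and the Hilbert-Schmidt independence criterion (HSIC; Gretton et al., 2005) detect every form of dependence. Shen et al. (2024) evaluate such a measure at each lag, call the maximizer the *optimal dependence lag*, and study the convergence of the sample maximizer to the population maximizer. This leaves open whether the population maximizer is the lag at which the input acts. Their nonlinear lag experiments use white noise inputs, for which every wrong lag gives exact independence.

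When the input is serially dependent, its value at a wrong lag is a noisy version of its value at the right lag. What is needed is therefore a data processing inequality. Mutual information has one and has long been used for delay estimation (Mars and van Arragon, 1982). Conditional versions address outputs with their own dynamics (Wibral et al., 2013; Runge et al., 2014). Two lines of work are closest to ours.

First, Kong (2026) shows that on a finite alphabet with at least three states, no $C^1$-extendable functional both characterizes independence and satisfies data processing. Our requirement is much weaker: the marginals are fixed, the measure may depend on them, and only Gaussian transitions occur. Second, work in reinforcement learning studies kernel distances under the maps $y\mapsto \rho y+c$. These maps contract the Cramér distance (Rowland et al., 2018) but not the Gaussian kernel distance (Nguyen et al., 2021), and Debes and Tuytelaars (2026) give a Lévy-Khintchine criterion for radial kernels. Our Theorems 1 and 2 extend those scaling arguments to monotone transitions and to Gaussian transitions with matrix coefficients.

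The main contributions of this paper are Theorems 3 and 4, which assume no translation or rotation invariance. Theorem 3 classifies the kernels that locate the delay for all standardized multivariate Gaussian inputs. It is a Gaussian counterpart of the characterization of the Fisher metric by monotonicity (Chentsov, 1982). Theorem 4 gives the exact growth condition for measures of arbitrary order. It rules out DCorr, HSIC with any bounded characteristic kernel, projection correlation (Zhu et al., 2017) and unweighted ball covariance (Pan et al., 2020). To our knowledge, neither result was known.

## 2 Method

### 2.1 The Delay Model

Let $(X_t,Y_t)_{t\in\mathbb Z}$ be strictly stationary, with output $X_t\in\mathbb R^p$ and input $Y_t\in\mathbb R^q$. We say that the output has *delay* $d\ge0$ if $X_0$ and $Y_{-d}$ are dependent and

$$X_0\ \perp\ (Y_t)_{t\in\mathbb Z}\ \mid\ Y_{-d}.$$

The main example is $X_t=f(Y_{t-d},\epsilon_t)$, where $f$ is unknown and the stationary noise is independent of the input. The noise may be serially dependent.

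For a population dependence measure $\tau$, write $\tau(l)=\tau(X_0,Y_{-l})$. We call $\tau$ *faithful* for an input if

$$\tau(l)\le\tau(d)\qquad\text{for all } l\ge0,$$

for every $d$ and every output with delay $d$ on which $\tau$ is defined.

### 2.2 Main Algorithm

The estimator below is that of Shen et al. (2024) with two changes: the input is standardized, and its kernel is replaced.

**Input:** The sample $(X_t,Y_t)_{t=1}^n$, a lag limit $L$, a number $r\in(0,1)$, and a bounded continuous characteristic kernel $k_X$, such as the Gaussian kernel.

**Step 1:** Set $\hat Y_t=\hat\Sigma^{-1/2}(Y_t-\hat\mu)$, using the sample mean and covariance.

**Step 2:** Evaluate $k_X$ on the outputs, and evaluate the Mehler kernel on the standardized inputs:

$$M_r(y,y')=(1-r^2)^{-q/2}\exp\left\{\frac{2r\langle y,y'\rangle-r^2(|y|^2+|y'|^2)}{2(1-r^2)}\right\}.$$

**Step 3:** For $l=0,\dots,L$, form the two Gram matrices of the pairs $(X_{t+l},\hat Y_t)_{t\le n-l}$ and doubly center them. Let $\tau_n(l)$ be the mean of their entrywise product.

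**Output:** $\hat L^*=\arg\max_{0\le l\le L}\frac{n-l}{n}\,\tau_n(l)$.

### 2.3 Choice of Dependence Measure

A *kernel measure* has the form

$$\tau(X,Y)=\big\|\mathbb E[(\phi(X)-\mathbb E\phi(X))\otimes\psi(Y)]\big\|^2,$$

where $\phi,\psi$ are square integrable feature maps of kernels $k_X,k_Y$ into separable Hilbert spaces. We always take $k_X$ to be characteristic. This class contains HSIC and the squared distance covariance, whose kernel is $|y|+|y'|-|y-y'|$ (Sejdinovic et al., 2013). By DCorr we mean the squared version. Its normalization is the same at every lag and can be ignored.

More generally, a measure is *estimable* if

$$\tau(X,Y)=\mathbb E\,\eta\big((X^{(1)},Y^{(1)}),\dots,(X^{(\nu)},Y^{(\nu)})\big)$$

for finitely many independent copies of $(X,Y)$. Both $\nu$ and $\eta$ may depend on the two marginal laws, which permits normalizations, rank transforms and median bandwidths. The measure is *universally consistent* if it is nonnegative and vanishes exactly under independence.

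### 2.4 Parameter Choice and Computational Complexity

For $Y\sim N(0,I_q)$ we have $\mathbb E M_r(Y,Y)=(1-r)^{-q}$. The choice $r=1/(q+1)$ keeps this below $e$ in every dimension. Every $r\in(0,1)$ is covered by the theory. For fixed dimensions the algorithm takes $O(n^2L)$ operations, as with DCorr.

## 3 Supporting Theory

We first treat DCorr and HSIC, then all kernel measures, and then all estimable measures. Proofs are in Appendix B.

### 3.1 Assumptions

Let $\gamma=N(0,I_q)$. The theorems use the following terms.

- A *Gaussian input* is a stationary Gaussian process such that $(Y_0,Y_h)$ has nonsingular covariance for every $h\neq0$. It is *standard* if $Y_0\sim\gamma$. We write $A_h$ for the coefficient matrix in the regression of $Y_{-h}$ on $Y_0$.
- An *envelope* is a nondecreasing function $W:[0,\infty)\to[1,\infty)$ with $\int W(|y|)^2\,d\gamma<\infty$.
- An estimable measure *has envelope $W$* if $|\eta|\le C\prod_{i=1}^\nu W(|y^{(i)}|)$ for some $C$ when $X$ is a fair sign and $Y\sim\gamma$. For $p>1$, the sign is placed in the first coordinate.

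The first condition makes the delay unique (Appendix A). For a standard input it says that $\|A_h\|<1$ in operator norm. No mixing rate is assumed. Bounded estimators have envelope $1$, and DCorr has envelope $1+s$.

### 3.2 Distance Correlation and HSIC

For scalar inputs, DCorr is faithful under a monotonicity condition.

**Theorem 1 (Scalar Inputs).** *Let $q=1$, let $X_0,Y_0$ be integrable, and let $\tau$ be DCorr. Suppose that, on a set of probability one, the conditional law of $Y_{-h}$ given $Y_0=y$ is stochastically monotone in $y$ and its mean is $\kappa$-Lipschitz. Then every output with delay $d\ge-h$ satisfies*

$$\tau(d+h)\le\kappa\,\tau(d).$$

Thus $d$ is the unique optimal lag if the condition holds with $\kappa<1$ for each $h\ne0$. This includes all scalar Gaussian inputs, with $\kappa=|A_h|$, and Poisson autoregressions of order one with binomial thinning.

To measure how badly a criterion can fail, let $\Lambda_h$ be the supremum of $\tau(d+h)/\tau(d)$ over all outputs with delay $d\ge -h$.

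**Theorem 2 (Exact Worst Case).** *For a Gaussian input with $A_h$ invertible, DCorr has*

$$\Lambda_h=\frac{\|A_h\|^{q+1}}{|\det A_h|}.$$

*If the input is also standard, HSIC with a Gaussian kernel of any bandwidth has*

$$\Lambda_h=\frac1{|\det A_h|}.$$

For a scalar AR(1) input with coefficient $\rho\in(0,1)$, the two values are $\rho^{|h|}$ and $\rho^{-|h|}$. For two independent AR(1) coordinates with positive coefficients satisfying $\rho_2<\rho_1^2$, DCorr has $\Lambda_h=(\rho_1^2/\rho_2)^{|h|}$.

Whenever $\Lambda_h=\lambda^{|h|}$ with $\lambda>1$, we can choose an output with delay $0$ and $\tau(L)>\lambda^{L-1}\tau(0)$. Its unique optimal lag in $[0,L]$ is then $L$. Such extreme outputs may depend only weakly on the input. Section 4 shows a milder failure for a cubic response.

### 3.3 Faithful Measures

Let $H_\alpha$ be the orthonormal Hermite polynomials for $\gamma$, and put $R_m(y,y')=\sum_{|\alpha|=m}H_\alpha(y)H_\alpha(y')$. Let $\bar k_Y$ denote $k_Y$ doubly centered under $\gamma$.

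**Theorem 3 (Classification of Kernels).** *Let $q\ge2$. A kernel measure is faithful for every standard Gaussian input if and only if*

$$\bar k_Y=\sum_{m\ge1}a_mR_m\quad\text{in }L^2(\gamma\otimes\gamma)$$

*for some $a_m\ge0$. For every $q\ge1$, kernels of this form satisfy*

$$\tau(d+h)\le\|A_h\|^2\,\tau(d),$$

*and the measure is universally consistent if all $a_m>0$.*

Sufficiency follows from classical facts about Hermite expansions. The new part is that no other kernel works. Raising the order of the estimator gives far more freedom, but the next theorem shows that polynomial growth remains impossible. In it, measures are considered on laws with $Y\sim\gamma$.

**Theorem 4 (Growth Threshold).** *Let $W$ be an envelope. There exists a universally consistent estimable measure with envelope $W$ that is faithful for every standard Gaussian input if and only if*

$$q=1\qquad\text{or}\qquad \lim_{s\to\infty}\frac{W(s)}{s^N}=\infty\ \text{ for every }N.$$

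*Suppose this condition fails. Then for every universally consistent estimable measure with envelope $W$, every $L\ge1$ and every $d\in\{0,\dots,L\}$, there are a standard Gaussian input and a binary output with delay $d$ such that*

$$\tau(d)<\tau(l)\qquad\text{for all } l\in\{0,\dots,L\}\setminus\{d\}.$$

The offending input is AR(1) in one direction and white noise in the others. Replacing the AR(1) component by a long moving average still gives $\tau(d+1)>\tau(d)$, by the same proof. Assuming a finite dependence range therefore does not help.

### 3.4 Consistency and the Role of Gaussianity

Mehler's formula states that $M_r=\sum_{m\ge0}r^mR_m$, so Theorem 3 applies to our algorithm.

**Theorem 5 (Delay Consistency).** *Let $(X_t,Y_t)$ be stationary and ergodic, with a Gaussian input of unknown mean and covariance and with delay $d\le L$. Then, almost surely, the algorithm of Section 2.2 returns $\hat L^*=d$ for all large $n$.*

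This needs no smoothness of the response and no moments of the output. Some restriction on the input is unavoidable, and a Gaussian marginal is not enough.

**Theorem 6 (General Inputs).** *Let $q\ge1$, and let $\tau$ be a universally consistent estimable measure with any envelope. For every $C$, there are a reversible Markov input with marginal $\gamma$ and a binary output with unique delay $d$ such that $\tau(d+1)>C\,\tau(d)$.*

## 4 Examples

The values in this section are calculated, not simulated. The calculations are in Appendix C.

**Gaussian Input.** Let $Y_t=(U_t,V_t)$, where $U_t$ is a unit variance Gaussian AR(1) series with coefficient $\rho$ and $V_t$ is independent standard Gaussian white noise. Let

$$X_t=U_{t-d}V_{t-d}^2+\sigma\epsilon_t,$$

with independent standard normal $\epsilon_t$. The table gives the limit of $\tau(d+h)/\tau(d)$ as $\sigma\to\infty$. The last two rows use a fixed Gaussian $k_X$, and the numerical columns use $\rho=0.95$.

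| Measure | Ratio for $h\ne0$ | $h=1$ | $h=2$ | $h=3$ |
|---|---|---|---|---|
| DCorr | $\frac{32}{27}\rho^{2\lvert h\rvert}$ | 1.07 | 0.97 | 0.87 |
| Gaussian HSIC, bandwidth 1 | $\frac32\rho^{2\lvert h\rvert}$ | 1.35 | 1.22 | 1.10 |
| Mehler, $r=1/2$ | $\frac23\rho^{2\lvert h\rvert}$ | 0.60 | 0.54 | 0.49 |

Both standard measures select a wrong lag at all sufficiently high noise levels.

**Non-Gaussian Scalar Input.** Let $Y_t$ be uniform on $\{-1,0,1\}$. At each step it moves along the cycle $-1\to0\to1\to-1$ with probability $\theta<1$, and is otherwise redrawn uniformly. For the noiseless output $X_t=Y_{t-d}^2$, DCorr gives $\tau(d+1)/\tau(d)=5\theta^2/2$. At $\theta=0.9$, the wrong lag scores about twice as high as the true one.

## 5 Conclusion

A measure that detects every dependence need not locate it in time. The optimal lag of DCorr is the true delay for scalar Gaussian inputs and for a wider monotone class. For multivariate Gaussian inputs, no universally consistent estimable measure of polynomial growth has this guarantee, while the Mehler kernel provides it at the same order of computational cost.

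Three questions remain. First, multiscale graph correlation takes a maximum over scales, and our theorems do not cover it. Second, the counterexamples of Theorem 4 use autocorrelations near one, and we do not know how much growth is needed when $\|A_h\|$ is bounded away from one. Third, Theorem 5 is asymptotic, and the finite-sample cost of using an unbounded kernel has yet to be studied.

# APPENDIX

## A Consequences of the Assumptions

**Changing the lag.** Let $F$ be the law of $Y_0$, and let $L_0^2$ be the mean zero subspace of $L^2(F)$. Define a contraction on $L_0^2$ by

$$K_hg(y)=\mathbb E[g(Y_0)\mid Y_{-h}=y].$$

Suppose the output has delay $d$. Let $\xi$ be a centered square integrable function of $X_0$, with $\mathbb E[\xi\mid Y_{-d}]=g(Y_{-d})$. Conditioning first on the entire input gives

$$\mathbb E[\xi\mid Y_{-d-h}]=(K_hg)(Y_{-d-h}).\tag{1}$$

If $d+h$ is also a delay, both regressions equal the regression on the entire input, so $\|K_hg\|=\|g\|$. Some $\xi$ has $g\ne0$. Hence the delay is unique whenever $\|K_h\|<1$ for all $h\ne0$.

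**Kernel measures.** Put $Q(g)=\|\int g\psi\,dF\|^2$. This is a bounded quadratic form on $L_0^2$, and we write $Q(f,g)$ for its bilinear form. Apply (1) to the coordinates $\xi_j$ of $\phi(X_0)-\mathbb E\phi(X_0)$ in an orthonormal basis, with regressions $g_j$. We obtain

$$\tau(d+h)=\sum_jQ(K_hg_j).\tag{2}$$

If $Q(g)>0$ for all $g\ne0$, the measure is universally consistent. Indeed, $\tau(X,Y)=0$ then makes $\mathbb E[\phi(X)\mid Y]$ constant, and $k_X$ is characteristic.

**Binary outputs.** A *link* is a function $g\in L_0^2$ with $|g|\le1$. Let $P_g$ be the law with $Y\sim F$ and $\mathbb P(X=\pm1\mid Y)=(1\pm g(Y))/2$. Its marginals do not depend on $g$, and it is a product law only if $g=0$.

For $g\ne0$, drawing each $X_t$ from $Y_{t-d}$ by this rule, conditionally independently, gives an output with delay $d$. By (1),

$$(X_0,Y_{-d-h})\sim P_{K_hg}.\tag{3}$$

For a kernel measure, $\tau(P_g)=cQ(g)$, where $c=\|\phi(1)-\phi(-1)\|^2/4>0$. Scalar multiples of links are dense in $L_0^2$.

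**Hermite facts.** We use the following standard facts (Janson, 1997, Chapters 3 and 4). The spaces $\mathcal H_m=\operatorname{span}\{H_\alpha:|\alpha|=m\}$ form an orthogonal decomposition of $L^2(\gamma)$. The functions $H_m^u(y)=H_m(\langle u,y\rangle)$, for unit vectors $u$, span $\mathcal H_m$. For a standard Gaussian input, $K_h$ maps $\mathcal H_m$ into itself with norm at most $\|A_h\|^m$. In particular, delays are unique for Gaussian inputs.

Let $\Pi_u$ be conditional expectation given $\langle u,Y\rangle$. Let $\Gamma_ag(y)=\mathbb Eg(ay+\sqrt{1-a^2}\,Z)$, with $Z\sim\gamma$. Then

$$\Pi_uH_m^v=\langle u,v\rangle^mH_m^u,\qquad \Gamma_a=a^m I\ \text{ on }\mathcal H_m.\tag{4}$$

**Directional inputs.** Fix a unit vector $u$ and $\rho\in(0,1)$. Let $\langle u,Y_t\rangle$ be a unit variance Gaussian AR(1) series with coefficient $\rho$, and let the component orthogonal to $u$ be independent standard white noise. This is a standard Gaussian input. For each $h\ne0$,

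$$K_hg=\Gamma_{\rho^{|h|}}\Pi_ug\ \longrightarrow\ \Pi_ug\quad\text{in }L^2(\gamma)\text{ as }\rho\uparrow1.\tag{5}$$

## B Theorem Proofs

### Proof of Theorem 1

For a signed measure $\mu$ of mass zero and finite first moment, put

$$\mathcal E(\mu)=-\iint|y-y'|\,d\mu\,d\mu=2\int\mu((-\infty,z])^2\,dz.$$

Let $P$ be the transition kernel from $Y_0$ to $Y_{-h}$, with distribution functions $F_h(z\mid y)$. For bounded $g\in L_0^2$ and $\mu=gF$, we have $Q(g)=\mathcal E(\mu)$ and $Q(K_hg)=\mathcal E(\mu P)$.

First take $\mu=\sum_{i=1}^Jb_i\delta_{y_i}$ of mass zero, with $y_1<\dots<y_J$ in the set where the assumptions hold. Put $s_i=b_1+\dots+b_i$ and $D_i(z)=F_h(z\mid y_i)-F_h(z\mid y_{i+1})$. Summation by parts gives

$$\mu P((-\infty,z])=\sum_{i<J}s_iD_i(z).$$

By monotonicity, $\sum_i|D_i(z)|\le1$, and $\int|D_i|$ is the absolute difference of the two conditional means. Cauchy-Schwarz therefore gives

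$$\mathcal E(\mu P)\le2\sum_{i<J}s_i^2\int|D_i|\le2\kappa\sum_{i<J}s_i^2(y_{i+1}-y_i)=\kappa\,\mathcal E(\mu).$$

For bounded $g\in L_0^2$, apply this to $J^{-1}\sum_{i\le J}(g(y_i)-\bar g)\delta_{y_i}$, where the $y_i$ are i.i.d. from $F$ and $\bar g$ is the sample mean. On expansion, both sides are combinations of V-statistics whose kernels are integrable, including on the diagonal. The strong law gives $Q(K_hg)\le\kappa Q(g)$. This extends to $L_0^2$ by continuity, and (2) completes the proof. ∎

### Proof of Theorem 2

Both measures are translation invariant, so assume the input is centered. Write $Y_{-h}=AY_0+\zeta$, where $A=A_h$ and $\zeta\sim N(0,S)$ is independent of $Y_0$. For $\mu=gF$,

$$Q(g)=\int|\hat\mu(v)|^2w(v)\,dv.$$

Here $w(v)\propto|v|^{-q-1}$ for DCorr (Székely et al., 2007, Lemma 1), and $w(v)\propto e^{-b^2|v|^2/2}$ for the kernel $e^{-|y-y'|^2/(2b^2)}$.

The Fourier transform of $(K_hg)F$ is

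$$\mathbb E[g(Y_0)e^{i\langle v,Y_{-h}\rangle}]=\hat\mu(A^\top v)\,e^{-v^\top Sv/2}.$$

Substituting $z=A^\top v$ yields

$$Q(K_hg)=\int|\hat\mu(z)|^2B(z)w(z)\,dz,\qquad B(A^\top v)=\frac{w(v)\,e^{-v^\top Sv}}{|\det A|\,w(A^\top v)}.$$

For DCorr, $w(v)/w(A^\top v)=(|A^\top v|/|v|)^{q+1}$. Letting $v\to0$ along a top singular direction shows that $\sup B=\|A\|^{q+1}/|\det A|$. For the Gaussian kernel and a standard input, $|A^\top v|\le|v|$, so $\sup B=1/|\det A|$. By (2), $\Lambda_h\le\sup B$ in both cases.

For the reverse inequality, fix $\varepsilon>0$. Choose a nonzero, real, even, smooth function $\hat s$ with compact support in the open symmetric set $\{z\ne0:B(z)>\sup B-\varepsilon\}$. Its inverse transform $s$ is a real Schwartz function with integral zero. Let $\varphi$ be the density of $F$, and set

$$s_T=s\,\mathbf 1_{\{|y|\le T\}}-\varphi\int_{|y|\le T}s.$$

Then $g_T=s_T/\varphi$ is a multiple of a link. Also, $s-s_T$ has integral zero and $\delta_T=\int(1+|y|)|s-s_T|\to0$. Hence

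$$|\hat s(z)-\hat s_T(z)|\le\delta_T\min(1,|z|),$$

so $\hat s_T\to\hat s$ in $L^2(w)$. Since $B$ is bounded, $Q(K_hg_T)/Q(g_T)$ converges to a limit that is at least $\sup B-\varepsilon$. By (3), these ratios are attained by binary outputs. ∎

### Proof of Theorem 3

Suppose the kernel has the stated form. If $g^{(m)}$ is the component of $g$ in $\mathcal H_m$, then $Q(g)=\sum_{m\ge1}a_m\|g^{(m)}\|^2$. Therefore

$$Q(K_hg)\le\sum_{m\ge1}a_m\|A_h\|^{2m}\|g^{(m)}\|^2\le\|A_h\|^2Q(g).$$

Equation (2) gives the claimed inequality and faithfulness. If all $a_m>0$, then $Q$ is strictly positive, which gives universal consistency.

Conversely, suppose the measure is faithful and $q\ge2$. By (3) and (5), $Q(\Pi_ug)\le Q(g)$ for all links, and hence for all $g\in L_0^2$.

If $\Pi_uf=f$ and $\Pi_ug=0$, it follows that $Q(f)\le Q(f+\varepsilon g)$ for every real $\varepsilon$. Thus $Q(f,g)=0$. The range and null space of $\Pi_u$ are therefore $Q$-orthogonal, which gives

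$$Q(\Pi_uf,g)=Q(f,\Pi_ug)\qquad\text{for all } f,g\in L_0^2.\tag{6}$$

For $i,j\ge1$, put $c_{ij}(u)=Q(H_i^u,H_j^u)$, which is symmetric in $i,j$. Let $t=\langle u,v\rangle$. Using (4) and (6), once with $\Pi_u$ and once with $\Pi_v$, we get

$$Q(H_i^u,H_j^v)=t^jc_{ij}(u)=t^ic_{ij}(v).\tag{7}$$

Exchanging $i$ and $j$ gives $t^ic_{ij}(u)=t^jc_{ij}(v)$. Together these imply $t^{2j}c_{ij}(u)=t^{2i}c_{ij}(u)$. Since $q\ge2$, we may choose $v$ with $t=1/2$. Hence $c_{ij}(u)=0$ for $i\ne j$.

For $i=j$, equation (7) gives $c_{ii}(u)=c_{ii}(v)$ whenever $t\ne0$. So $c_{ii}$ is a constant $a_i\ge0$ on the sphere. We conclude that

$$Q(H_i^u,H_j^v)=a_i\langle H_i^u,H_j^v\rangle\qquad\text{for all } i,j,u,v.$$

These functions span the spaces $\mathcal H_i$, so this identity determines every Hermite coefficient of $\bar k_Y$ and gives the stated expansion. ∎

### Proof of Theorem 4

**Necessity.** Let $q\ge2$ and suppose the growth condition fails. Then some integer $N\ge1$ satisfies

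$$\liminf_{s\to\infty}W(s)/s^N=0.\tag{8}$$

Let $\tau$ be universally consistent and estimable with envelope $W$, and put $\Phi(g)=\tau(P_g)$. The same $\eta$ applies to all $P_g$, since they share their marginals. Expand the product of the densities $(1+x_ig(y_i))/2$, sum over the signs $x_i$, integrate out the unused variables and symmetrize. This gives

$$\Phi(g)=\sum_{j=1}^\nu\int\eta_j(y_1,\dots,y_j)\prod_{i=1}^jg(y_i)\,d\gamma^{\otimes j},\qquad|\eta_j|\le C\prod_{i=1}^jW(|y_i|),\tag{9}$$

with symmetric $\eta_j$. The constant term vanishes because $\Phi(0)=0$. Thus $\Phi$ extends to a continuous polynomial on $L^2(\gamma)$, with gradient

$$G_g(y)=\sum_{j=1}^\nu j\int\eta_j(y,y_2,\dots,y_j)\prod_{i=2}^jg(y_i)\,d\gamma^{\otimes(j-1)}.\tag{10}$$

It suffices to find a link $g$ and a unit vector $u$ with $\Phi(\Pi_ug)>\Phi(g)$. Such a $g$ is nonzero. By (3), (5) and continuity, the directional input with $\rho$ close enough to one then has $\tau(l)>\tau(d)$ for every $l\le L$ other than $d$. So assume, for a contradiction, that

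$$\Phi(\Pi_ug)\le\Phi(g)\qquad\text{for all links } g\text{ and all unit vectors } u.\tag{11}$$

*Step 1: if the link depends on one direction, so does the gradient.* Let $g$ be a link with $\Pi_ug=g$ and $\sup|g|<1$. For bounded $b$ and small $|\varepsilon|$, the function $g+\varepsilon(b-\Pi_ub)$ is a link, and $\Pi_u$ maps it to $g$. By (11), $\Phi$ has a local minimum along this line at $\varepsilon=0$. Hence $\langle G_g,b-\Pi_ub\rangle=0$ for all bounded $b$, and

$$G_g=\Pi_uG_g\quad\text{almost everywhere}.\tag{12}$$

*Step 2: rotating the direction.* Choose a nonzero $f\in C_c^\infty(\mathbb R)$ with $\sup|f|<1$ that is orthogonal, under $N(0,1)$, to all polynomials of degree less than $N$. This is possible because there are only $N$ linear constraints. Fix $\lambda\in[0,1]$. For $|t|<1$, define

$$u_t=\frac{e_1+te_2}{\sqrt{1+t^2}},\qquad g_t(y)=\lambda f(\langle u_t,y\rangle),\qquad G(t,y)=G_{g_t}(y).$$

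Each $g_t$ is a link, and $|\partial_t^ig_t(y)|\le C_i(1+|y|)^i$. The product of $W(|y|)$ with any polynomial is $\gamma$-integrable. We may therefore differentiate (10) under the integral any number of times, obtaining

$$|\partial_t^iG(t,y)|\le C_i'\,W(|y|).\tag{13}$$

The bound has the same growth for every $i$ because $t$ enters (10) only through the variables that are integrated out.

From now on, $y_1,\dots,y_q$ denote the coordinates of $y$, and $\partial_1,\partial_2$ are derivatives in $y_1,y_2$ in the sense of distributions. By (12), $G(t,\cdot)$ is almost everywhere a function of $y_1+ty_2$. Thus

$$\partial_2G(t,\cdot)=t\,\partial_1G(t,\cdot).$$

Put $G^{(i)}=\partial_t^iG(t,\cdot)|_{t=0}$. Pair the last identity with a test function and differentiate $i$ times at $t=0$, which (13) permits. We get $\partial_2G^{(i)}=i\,\partial_1G^{(i-1)}$ for $i\ge1$. By induction,

$$\partial_2^NG^{(N)}=N!\,\partial_1^NG^{(0)}.\tag{14}$$

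*Step 3: the gradient is a polynomial.* By (12), $G^{(0)}(y)=\beta_\lambda(y_1)$ almost everywhere, for a locally integrable $\beta_\lambda$. Let $\chi\in C_c^\infty(\mathbb R)$. Let $\omega$ be a smooth compactly supported probability density in $(y_3,\dots,y_q)$, omitted if $q=2$. Define

$$\pi(y_2)=\int G^{(N)}(y)\,\chi(y_1)\,\omega(y_3,\dots,y_q)\,dy_1\,dy_3\cdots dy_q.$$

By (14), the $N$th distributional derivative of $\pi$ is the constant $N!\,c_\chi$, where $c_\chi=(-1)^N\int\beta_\lambda\chi^{(N)}$. So $\pi$ agrees almost everywhere with a polynomial $\tilde\pi$ of degree at most $N$, whose coefficient of $y_2^N$ is $c_\chi$.

By (13), $|\pi(y_2)|\le CW(|y_2|+c)$ for some constants $C,c$. Since $W$ is nondecreasing and $\tilde\pi$ is continuous, $|\tilde\pi(s-c)|\le CW(s)$ for all $s>c$. Now (8) forces $c_\chi=0$. As $\chi$ was arbitrary, $\beta_\lambda$ is almost everywhere a polynomial of degree less than $N$.

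*Step 4: an undetected dependence.* Put $g^*(y)=f(y_1)$. For every $\lambda\in[0,1]$, the choice of $f$ gives

$$\frac{d}{d\lambda}\Phi(\lambda g^*)=\int\beta_\lambda(y_1)f(y_1)\,d\gamma(y)=0.$$

Hence $\Phi(g^*)=\Phi(0)=0$, although $P_{g^*}$ is not a product law. This contradicts universal consistency. So (11) is false, which proves necessity and the last assertion of the theorem.

**Sufficiency under the growth condition.** Each $b_m=\sup_yR_m(y,y)/W(|y|)^2$ is finite and positive. Put

$$k_Y=\sum_{m\ge1}2^{-m}b_m^{-1}R_m.$$

Then $k_Y(y,y)\le W(|y|)^2$, so $|k_Y(y,y')|\le W(|y|)W(|y'|)$. This kernel is already centered under $\gamma$. With a Gaussian $k_X$, the measure is therefore

$$\tau(X,Y)=\mathbb E[k_X(X,X')k_Y(Y,Y')],$$

where $(X',Y')$ is an independent copy. It is estimable with envelope $W$. By Theorem 3, it is faithful and universally consistent.

**Sufficiency for $q=1$.** We construct a bounded kernel, which serves for every envelope. Choose a sequence of mean zero functions $f_j\in C_c^\infty(\mathbb R)$, each even or odd, whose span is dense in $L_0^2$. Define

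$$k_j(y,y')=\int_0^1\Gamma_af_j(y)\,\Gamma_af_j(y')\,\frac{da}{a}.$$

Since $f_j$ is Lipschitz with mean zero, $|\Gamma_af_j(y)|\le C_j(a|y|+a)$. Since it has compact support, Markov's inequality gives $|\Gamma_af_j(y)|\le C_j/(a|y|)$. Thus

$$|\Gamma_af_j(y)|\le C_j\Big\{a+\min\Big(a|y|,\frac1{a|y|}\Big)\Big\}.$$

The square of the right side has integral against $da/a$ bounded uniformly in $y$. So each $k_j$ is a bounded centered kernel. Choose weights $c_j>0$ such that $k_Y=\sum_jc_jk_j$ is bounded.

A standard scalar Gaussian input has $K_h=\Gamma_\rho$, with $\rho=A_h$. By (4) and the parity of $f_j$,

$$Q(\Gamma_\rho g)=\sum_jc_j\int_0^{|\rho|}\langle g,\Gamma_af_j\rangle^2\,\frac{da}{a}\le Q(g).$$

With a Gaussian $k_X$, the measure is therefore faithful by (2), and it is estimable as above. Finally, if $Q(g)=0$, continuity at $a=1$ gives $\langle g,f_j\rangle=0$ for all $j$, so $g=0$. Hence the measure is universally consistent. ∎

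### Proof of Theorem 5

The feature map $\psi(y)=(r^{|\alpha|/2}H_\alpha(y))_\alpha$ of $M_r$ is continuous, because $M_r$ is. Its norm satisfies

$$\|\psi(y)\|=(1-r^2)^{-q/4}\exp\Big\{\frac{r|y|^2}{2(1+r)}\Big\}\le Ce^{|y|^2/4}.$$

Let $Z_t=\Sigma^{-1/2}(Y_t-\mu)$, using the true mean and covariance. By ergodicity, $|\hat Y_t-Z_t|\le\delta_n(1+|Z_t|)$ for all $t\le n$, where $\delta_n\to0$ almost surely. Define

$$\Omega_\delta(z)=\sup\{\|\psi(z')-\psi(z)\|:|z'-z|\le\delta(1+|z|)\}.$$

This function is $\gamma$-integrable for $\delta\le1/10$ and decreases pointwise to zero as $\delta\downarrow0$. The ergodic theorem and dominated convergence give

$$\limsup_n\frac1n\sum_{t=1}^n\|\psi(\hat Y_t)-\psi(Z_t)\|\le\inf_{\delta>0}\mathbb E\,\Omega_\delta(Z_0)=0\quad\text{almost surely}.$$

The statistic $\tau_n(l)$ is the squared norm of the sample cross-covariance of $\phi(X_{t+l})$ and $\psi(\hat Y_t)$. As $\phi$ is bounded, replacing $\hat Y_t$ by $Z_t$ changes that cross-covariance by $o(1)$. The ergodic theorem for integrable Hilbert space valued functions then gives $\tau_n(l)\to\tau(X_0,Z_{-l})$ almost surely, for each $l\le L$.

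The series $Z_t$ is a standard Gaussian input, and the delay is still $d$. By Theorem 3, the limit is positive at $l=d$ and strictly smaller at every other lag. The weights $(n-l)/n$ tend to one, so $\hat L^*=d$ eventually. ∎

### Proof of Theorem 6

We use the familiar fact that strong but rapidly oscillating dependence can be weakly close to independence (Kimeldorf and Sampson, 1978; Bücher and Dette, 2024).

Let $s_1,s_2,\dots$ be independent fair signs defined on the atomless space $(\mathbb R^q,\gamma)$. For $m\ge2$, consider the transition density

$$1+\tfrac12\{s_1(y)s_m(y')+s_m(y)s_1(y')\}$$

with respect to $\gamma$. It is nonnegative and symmetric, and it defines a reversible chain with $K_1s_m=s_1/2$ and $\|K_h\|=2^{-|h|}$. In particular, delays are unique.

Take the binary output with link $s_m$. By (3), $\tau(d)=\Phi(s_m)$ and $\tau(d+1)=\Phi(s_1/2)>0$. The expansion (9) holds for every envelope and every $q$. For each $j$, the functions $s_m^{\otimes j}$, $m\ge1$, are orthonormal in $L^2(\gamma^{\otimes j})$. Bessel's inequality applied to each $\eta_j$ gives $\Phi(s_m)\to0$. Taking $m$ large proves the claim. ∎

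## C Calculations for the Examples

**Gaussian input.** Put $g(y)=y_1y_2^2$ and $\Delta=g(Y_{-d})-g(Y'_{-d})$, where primes denote an independent copy. We have $\tau(l)=\mathbb E[k_X(X_0,X_0')\,\bar k_Y(Y_{-l},Y'_{-l})]$, and for DCorr we may use $-|x-x'|$ in place of $k_X$.

For both output kernels, averaging over the noise gives $a_\sigma-b_\sigma\Delta^2\vartheta_\sigma(\Delta)$. Here $b_\sigma>0$, $0\le\vartheta_\sigma\le1$, and $\vartheta_\sigma\to1$ pointwise, by Taylor's theorem. Double centering and dominated convergence yield $\tau(d+h)/(2b_\sigma)\to Q(K_hg)$. Since $K_hg=\rho^{|h|}y_1$ for $h\ne0$, the limiting ratio is $\rho^{2|h|}Q(y_1)/Q(g)$.

The Fourier transforms of $y_1\gamma$ and $g\gamma$ are $iv_1e^{-|v|^2/2}$ and $iv_1(1-v_2^2)e^{-|v|^2/2}$. Hence $Q(g)/Q(y_1)$ is the mean of $(1-v_2^2)^2$ under the density proportional to $v_1^2e^{-|v|^2}w(v)$.

For DCorr, polar coordinates give $\mathbb Ev_2^2=1/8$ and $\mathbb Ev_2^4=3/32$, so this mean is $27/32$. For the Gaussian kernel of bandwidth one, $v_2\sim N(0,1/3)$ and the mean is $2/3$. For the Mehler kernel, $g=H_{(1,0)}+\sqrt2H_{(1,2)}$ gives $Q(g)/Q(y_1)=1+2r^2$ directly.

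**Three-state input.** Up to a common factor, the signed measure at lag $d$ is $\delta_0-F$, and at lag $d+1$ it is $\theta(\delta_{-1}-F)$. Their distribution functions take the values $(-\frac13,\frac13)$ and $\theta(\frac23,\frac13)$ on the two unit intervals between the states. The ratio of the squared integrals is $5\theta^2/2$.
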